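# Projection-Free Policy Optimization Can Stall for Linearly Many Iterations in Zero-Sum Linear Quadratic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the projection can be removed at no cost from the nested-gradient methods of Zhang, Yang and Başar for zero-sum linear quadratic (LQ) games. We show that it cannot, even when their assumptions hold with an arbitrarily wide margin. For such games, we first prove that the projected natural and Gauss-Newton methods converge globally at a linear rate that is independent of the dimension, the closed-loop stability margin, and the initial distribution. We then construct, for every stepsize schedule in $[0,1/2]$, a game in the same class on which the projection-free method retains 90% of its initial error for $\Omega(d)$ iterations. Here $d$ is the state dimension, and the maximizer has only four inputs. The convergence guarantees known for projection-free methods therefore cannot be made uniform over this class. To our knowledge, this is the first separation between the projected and projection-free methods.

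## 1 Introduction

Linear quadratic problems are the standard test case for policy optimization in continuous control. Their costs are nonconvex in the feedback gain, yet gradient methods solve the single-player problem globally (Fazel et al., 2018). Zhang, Yang and Başar (2019), abbreviated ZYB below, extended this theory to zero-sum games. In their *nested-gradient* methods, the minimizer computes a best response and the maximizer takes one ascent step. The maximizer's gain is then projected onto a matrix ball on which the next best response is well defined.

ZYB view the projection mainly as a device for the analysis. They ran their experiments without it, reported finding no game on which it becomes active, and proposed the study of projection-free methods. Bu et al. (2019) then proved convergence without projection. This leaves a quantitative question: *is the projection-free method as fast as the projected one?*

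We answer it negatively on games that ought to be easy. In these games the maximizer is so weak that its zero gain already secures all but a small fraction of the value. With projection, a number of outer iterations depending only on the desired accuracy removes the remaining error. Without projection, removing a tenth of that error can take a number of iterations proportional to the state dimension.

The difficulty is that the initial gain has nothing wrong with it. It is nearly optimal, and the whole segment joining it to the equilibrium lies in the projection set. The iteration must therefore create its own obstacle. We use two complex input channels. If one channel has large loop gain during the first $j-1$ iterations, errors passing through it are barely corrected. These persistent errors can be arranged to give the other channel large loop gain during the first $j$ iterations. The channels then exchange roles. A potential function based on phase shows that each additional iteration costs a bounded number of states on average.

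**Related Work.** ZYB prove globally sublinear and locally linear rates for the projected methods. Without projection, Bu et al. (2019) give a sublinear rate for the natural update and a quadratic rate for the quasi-Newton update. With the minimizer in the outer loop, Zhang, Hu and Başar (2019) obtain convergence through implicit regularization, and Cui et al. (2022) prove globally linear rates for both loops. Wu et al. (2025) treat finite horizons. The constants in these results depend on the game. Known negative results concern nonconvergence or instability, for example in general-sum games (Mazumdar et al., 2019; Thömmes et al., 2026) or with an inexact critic (Lee, 2026). Our lower bound concerns exact methods that are known to converge.

With one player and stepsize $1/2$, the Gauss-Newton update is the policy iteration of Kleinman (1968) and Hewer (1971). It is known that this iteration can overshoot from a poor initial guess (Benner and Byers, 1998). Our proof uses several classical ideas:

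- the return-difference identity of Kalman (1964);
- the frequency-domain Newton iteration of Wilson (1969), with its positive-real stability argument (see also Sayed and Kailath, 2001);
- separation of time scales (Kokotović et al., 1986).

The phenomenon we exploit, that a small change in a spectral density can cause a large change in phase, also underlies the discontinuity of spectral factorization (Anderson, 1985).

**Contribution.** We prove two results on one class of games: i) a dimension-free global linear rate for the projected methods (Theorem 4.1); ii) an $\Omega(d)$ lower bound for their projection-free versions under every stepsize schedule in $[0,1/2]$ (Theorem 4.2). The second is our main result.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\rho(\cdot)$ for the spectral radius, and $\dagger$ for the adjoint. We set $\operatorname{Re}M=(M+M^\dagger)/2$ and $\|x\|_M^2=x^\dagger Mx$. Inequalities between Hermitian matrices refer to the semidefinite order. The closed unit disc is $\mathbb D$, and $\mathbb H$ is the closed right half-plane together with $\infty$. The standard basis of $\mathbb C^2$ is $e_1,e_2$. Time is indexed by $k$ and iterations by $t$. Constants hidden in $O(\cdot)$ are absolute.

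## 2 Background

Consider the system $x_{k+1}=Ax_k+Bu_k+Cv_k$, with $x_k\in\mathbb R^d$, $u_k\in\mathbb R^{m_1}$, $v_k\in\mathbb R^{m_2}$, and $\Sigma_0=\mathbb E\,x_0x_0^\top>0$. The minimizer plays $u_k=-Kx_k$, the maximizer plays $v_k=-Lx_k$, and the cost is

$$\mathcal C(K,L)=\mathbb E\sum_{k\ge0}\big(\|x_k\|^2+\|u_k\|^2-\|v_k\|^2\big).$$

General positive definite weights $Q,R^u,R^v$ reduce to this case by changes of coordinates.

A matrix $P^*$ is the stabilizing solution of the game Riccati equation, with gains $(K^*,L^*)$, if $\rho(A-BK^*-CL^*)<1$ and, for all $x,u,v$,

$$
\begin{aligned}
&\|x\|^2+\|u\|^2-\|v\|^2+\|Ax+Bu+Cv\|_{P^*}^2-\|x\|_{P^*}^2\\
&\qquad=\begin{bmatrix}u+K^*x\\ v+L^*x\end{bmatrix}^\top
\begin{bmatrix}I+B^\top P^*B&B^\top P^*C\\ C^\top P^*B&-I+C^\top P^*C\end{bmatrix}
\begin{bmatrix}u+K^*x\\ v+L^*x\end{bmatrix}.
\end{aligned}\tag{1}
$$

In these coordinates, ZYB assume $P^*>0$, $C^\top P^*C<I$, and $\|L^*\|<1$. The pair $(K^*,L^*)$ is then the Nash equilibrium, with value $\mathcal C^*=\operatorname{tr}(\Sigma_0P^*)$. We impose the same conditions with a margin.

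**Assumption 2.1 ($\theta$-Regularity).** For a given $\theta\in(0,1/10]$, the stabilizing solution $P^*>0$ exists, $C^\top P^*C<\theta^2I$, and $\|L^*\|<\theta$.

A smaller $\theta$ means a weaker maximizer and a smaller class of games. No bound is placed on $d$, $\|P^*\|$, or the condition number of $\Sigma_0$.

## 3 Policy Optimization Algorithms

For a gain $L$, let $P_L$ be the stabilizing solution of the minimizer's Riccati equation and $K(L)$ the associated best response. Let $\Sigma_L=\mathbb E\sum_kx_kx_k^\top$ under $(K(L),L)$. We measure the error by

$$\mathcal E(L)=\mathcal C^*-\mathcal C(K(L),L)=\operatorname{tr}[\Sigma_0(P^*-P_L)].$$

The gradient of $L\mapsto\mathcal C(K(L),L)$ is $2F_L\Sigma_L$, and the Gauss-Newton preconditioner is $W_L$, where

$$
\begin{aligned}
F_L&=-L-C^\top P_L(A-BK(L)-CL),\\
W_L&=I-C^\top\big[P_L-P_LB(I+B^\top P_LB)^{-1}B^\top P_L\big]C.
\end{aligned}\tag{2}
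$$

Set $V_L=I$ for the *natural* update and $V_L=W_L$ for the *Gauss-Newton* update. We compare

$$\textbf{Projected:}\qquad L_{t+1}=\mathbb P_{L_t}\big[L_t+2\eta_tV_{L_t}^{-1}F_{L_t}\big],\tag{3}$$

$$\textbf{Projection-Free:}\qquad L_{t+1}=L_t+2\eta_tV_{L_t}^{-1}F_{L_t}.\tag{4}$$

Here $\mathbb P_L$ is the projection onto $\Omega=\{L:\|L\|\le\theta\}$ in the norm $M\mapsto[\operatorname{tr}(V_LM\Sigma_LM^\top)]^{1/2}$. Thus (3) gives the projected natural and Gauss-Newton methods of ZYB, with their parameter $\zeta$ equal to $1-\theta^2$. The stepsizes lie in $[0,1/2]$, and $\eta_t=1/2$ is the full Newton step.

## 4 Convergence Results

We begin with the guarantee that the projection provides.

**Theorem 4.1 (Dimension-Free Rate with Projection).** *Under Assumption 2.1, for every $L_0\in\Omega$ and all stepsizes in $[0,1/2]$, both versions of (3) satisfy*

$$\mathcal E(L_t)\le2\,\mathcal E(L_0)\prod_{\tau<t}\big(1-2\eta_\tau+32\theta^2\big)^2.$$

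*Moreover, $\mathcal E(0)\le2\theta^2\mathcal C^*$.*

The proof is in §5.2. For example, with $\theta=1/100$ and $\eta_0=1/2$, one projected step leaves less than $3\cdot10^{-5}$ of the error. Our main theorem shows that no uniform guarantee survives the removal of the projection.

**Theorem 4.2 (Lower Bound without Projection).** *There is an absolute constant $\gamma>0$ with the following property. Fix $\theta\in(0,1/10]$, an integer $T\ge1$, stepsizes $\eta_0,\dots,\eta_{T-1}\in[0,1/2]$, and either version of (4). Then there is a $\theta$-regular game with*

$$m_2=4,\qquad d\le\frac{T}{\gamma\theta^4},$$

*on which the iterates from $L_0=0$ are well defined and stabilizing, and satisfy*

$$\mathcal E(L_t)>0.9\,\mathcal E(L_0)\quad\text{and}\quad\mathcal E(L_t)>\gamma\theta^2\,\mathcal C^*\qquad\text{for all }t\le T.$$

The proof is in §5.3. By the last assertion of Theorem 4.1, the error at which the method stalls has the largest possible order. For stepsize $1/2$, the two theorems together also exhibit games on which the projection is active.

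The game we construct has $B=0$, so the slowdown owes nothing to the inner loop. The theorem consequently also covers the alternating and simultaneous natural and Gauss-Newton methods tested by ZYB, started from $(0,0)$. The choice $B=0$ is not essential for (4). The inequalities are strict, and stabilizing Riccati solutions depend continuously on the data. The conclusion therefore holds on an open set of games.

Theorem 4.2 is consistent with the rates of Bu et al. (2019), which concern a fixed game. It shows that the transient before fast convergence can have length $\Omega(d)$ for every fixed $\theta$.

## 5 Proofs of Main Results

### 5.1 Auxiliary Lemmas

The lemmas here are used for the lower bound. Fix $T$ and stepsizes in $[0,1/2]$.

A *model* of dimension $n$ is a triple of complex matrices $(\mathsf A,\mathsf C,E_0)$ of sizes $n\times n$, $n\times2$, and $2\times n$, with $\rho(\mathsf A)<1$. It represents the problem of minimizing $\sum_k\|v_k\|^2$ subject to $x_{k+1}=\mathsf Ax_k+\mathsf Cv_k$ and $v_k=-Ex_k$, starting from the gain $E_0$. The optimal gain is $E=0$.

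As long as $E_t$ is stabilizing, define

$$
\begin{gathered}
\Delta_t=E_t^\dagger E_t+(\mathsf A-\mathsf CE_t)^\dagger\Delta_t(\mathsf A-\mathsf CE_t),\qquad H_t=I+\mathsf C^\dagger\Delta_t\mathsf C,\\
E_{t+1}=E_t-2\eta_tJ_t(H_tE_t-\mathsf C^\dagger\Delta_t\mathsf A).
\end{gathered}\tag{5}
$$

Here either $J_t=I$ for all $t$, or $J_t=H_t^{-1}$ for all $t$. We follow this iteration through the functions

$$G(z)=z(I-z\mathsf A)^{-1}\mathsf C,\qquad\psi_t=I+E_tG,\qquad Z_t=2(H_t+\mathsf C^\dagger\Delta_t\mathsf AG)-H_t\psi_t.$$

**Lemma 5.1 (Return Difference).** *The gain $E_t$ is stabilizing if and only if $\psi_t$ is invertible on $\mathbb D$. In that case $Z_t(0)=H_t$, and*

$$\operatorname{Re}(\psi_t^\dagger Z_t)=I+(|z|^{-2}-1)G^\dagger\Delta_tG\qquad(0<|z|\le1),\tag{6}$$

$$\psi_{t+1}=\psi_t-\eta_tJ_t(H_t\psi_t-Z_t).\tag{7}$$

*Proof.* The first claim follows from $\det(I-z(\mathsf A-\mathsf CE_t))=\det(I-z\mathsf A)\det\psi_t(z)$. With $E^+=H_t^{-1}\mathsf C^\dagger\Delta_t\mathsf A$, we have

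$$\|v\|^2+\|\mathsf Ax+\mathsf Cv\|_{\Delta_t}^2-\|x\|_{\Delta_t}^2=\|v+E^+x\|_{H_t}^2-\|(E_t-E^+)x\|_{H_t}^2.$$

Indeed, the terms involving $v$ agree, and both sides vanish at $v=-E_tx$. Substituting $x=G(z)v$, for which $\mathsf Ax+\mathsf Cv=x/z$, gives (6). The remaining claims follow from the definitions. ∎

The next lemma turns a model into a game. Its proof is in §A.1. Put $\omega=1-\theta^2/2$.

**Lemma 5.2 (Realization).** *Suppose a model of dimension $n$ satisfies $\|\psi_0-I\|\le\theta^2/5$ on $\mathbb D$. There are a $\theta$-regular game with $d=2n+4$, $m_2=4$, $B=0$, and a real-linear map $\iota:\mathbb C^n\to\mathbb R^d$ with the following properties.*

*i) Run (4) from $L_0=0$. In the Gauss-Newton case, run (5) with $J_t=H_t^{-1}$ and the same stepsizes. In the natural case, run (5) with $J_t=I$ and stepsizes $\omega\eta_t$. If $E_0,\dots,E_t$ are stabilizing, then so is $L_t$, and*

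$$\|\iota\xi\|_{P^*-P_{L_t}}^2=\omega\|\xi\|_{\Delta_t}^2\qquad\text{for all }\xi.$$

*ii) If $\xi=(|z|^{-2}-1)^{1/2}G(z)e_2$ with $0<|z|<1$, then $\|\iota\xi\|_{P^*}^2\le\frac32\theta^2$.*

We build models by repeatedly appending two very slow states. For a small $\epsilon>0$, let

$$b(s)=\frac1{s+1-i},\qquad h(s)=2\sqrt\epsilon\,s\,b(s)^2,\qquad g=2b+2ib^2.$$

Both $h$ and $g$ belong to $\mathcal P=\operatorname{span}_{\mathbb C}\{b,b^2\}$. Direct calculation gives $h(0)=0$, $g(0)=i$, and

$$|h|^2=2\epsilon\operatorname{Re}g=\frac{4\epsilon(1+y)^2}{(1+y^2)^2}\le8\epsilon\qquad\text{at }s=i(1+y),\ y\in\mathbb R.\tag{8}$$

Call a model *admissible* if $\psi_0(1)=I$, $\|\psi_0-I\|<3\sqrt\epsilon$ on $\mathbb D$, and, for all $t\le T$, $E_t$ is stabilizing and $H_t<2I$.

Let $\mathcal M$ be the space of functions $M_0+M_1b+M_2b^2$ with $M_j\in\mathbb C^{2\times2}$. Consider data $(H_t,Y_t)_{t\le T}$ with $0<H_t<2I$, and let $J_t$ be determined by $H_t$ as before. A *local solution* for these data is a sequence $(\Psi_t,\mathcal Z_t)_{t\le T}$ in $\mathcal M^2$ such that

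$$
\begin{gathered}
\Psi_0=I+h\,e_1e_2^\top,\qquad\Psi_{t+1}=\Psi_t-\eta_tJ_t(H_t\Psi_t-\mathcal Z_t),\\
\operatorname{Re}(\Psi_t^\dagger\mathcal Z_t)=I\ \text{ on }i\mathbb R,\qquad\mathcal Z_t(\infty)=Y_t.
\end{gathered}\tag{9}
$$

The following lemma, proved in §A.2, shows that (9) describes the iteration on the time scale of the appended states.

**Lemma 5.3 (Slow States).**

*i) A local solution is determined by its data. It depends continuously on the data, among data for which a local solution exists.*

*ii) For every admissible model of dimension $n$, a local solution with data $(H_t,Z_t(1))_{t\le T}$ exists. There are admissible models of dimension $n+2$, indexed by small $\kappa>0$, such that, as $\kappa\to0$,*

$$H_t^\kappa\to H_t,\qquad(\psi_t^\kappa,Z_t^\kappa)\Big(\frac1{1+\kappa s}\Big)\to(\Psi_t,\mathcal Z_t)(s)\qquad(\operatorname{Re}s\ge0,\ t\le T).$$

Finally, we describe one channel at the frequency $z=1$. For $f=(f_0,\dots,f_T)\in\mathbb C^{T+1}$ with positive real parts, set

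$$\phi_t=1-\eta_t+\eta_tf_t,\qquad a_t=\prod_{\tau<t}\phi_\tau,\qquad r_t=|a_t|^{-2}.$$

Call $f$ a *profile* if $\operatorname{Re}f_t=r_t$ for all $t$. For a profile, define

$$c_t=\frac{2\eta_tr_t}{\phi_t},\qquad\nu_t=4\eta_t(1-\eta_t)r_{t+1},\qquad S_j=\sum_{t<j}\nu_t,\qquad\Theta_j=\sum_{t<j}\operatorname{Arg}\phi_t.$$

The number $\nu_t$ will be the fraction of an error in this channel that iteration $t$ removes, so our aim is to make $S_T$ small. The phase $\Theta_j$ is our potential. Each of its terms lies in $(-\pi/2,\pi/2)$.

**Lemma 5.4 (Bounds for Profiles).** *Let $\mu_t=r_t-r_{t+1}+2\nu_t$. Every profile satisfies*

$$r_t\le1,\qquad|1-c_t|^2=1-\nu_t,\qquad\nu_t\le\mu_t,\qquad|c_t|^2\le\nu_t\mu_t.$$

*Proof.* We have $r_0=1$. If $r_t\le1$, then $\operatorname{Re}\phi_t\ge(1+r_t)/2\ge\sqrt{r_t}$, so $r_{t+1}\le1$. The second claim follows from

$$|\phi_t-2\eta_tr_t|^2=|\phi_t|^2-4\eta_t(1-\eta_t)r_t.$$

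Since $|\phi_t|^2\ge1-2\eta_t$ and $\nu_t\ge2\eta_tr_{t+1}$, we have $r_t-r_{t+1}+\nu_t\ge0$. This is the third claim. It also gives

$$2\eta_tr_t=2\eta_t(r_t-r_{t+1})+2\eta_tr_{t+1}\le(r_t-r_{t+1}+\nu_t)+\nu_t=\mu_t.$$

Hence $|c_t|^2=(2\eta_tr_t)(2\eta_tr_{t+1})\le\mu_t\nu_t$. ∎

### 5.2 Proof of Theorem 4.1

For random sequences, write $\|x\|_2^2=\mathbb E\sum_k\|x_k\|^2$, with inner product $\langle\cdot,\cdot\rangle$.

**Coordinates around the equilibrium.** Let $R=I+B^\top P^*B$, and set

$$\hat v=v+L^*x,\qquad\hat u=R^{1/2}(u+K^*x+R^{-1}B^\top P^*C\hat v).$$

The right side of (1) equals $\|\hat u\|^2-\|\hat v\|_{W^*}^2$, where $W^*$ is given by (2) with $P^*$ in place of $P_L$. In particular, $(1-\theta^2)I\le W^*\le I$.

Let $x^*$ be the equilibrium trajectory. The square-summable trajectories are exactly

$$x=x^*+G_u\hat u+G_v\hat v,$$

where $\hat u,\hat v$ are square-summable and $G_u,G_v$ are bounded causal operators. The cost of such a trajectory is

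$$\mathcal C^*+\|\hat u\|_2^2-\langle\hat v,W^*\hat v\rangle.\tag{10}$$

Summing (1) from the zero initial state gives

$$\|x\|_2^2\le\|\hat u\|_2^2+(\|\hat v\|_2+\theta\|x\|_2)^2-(1-\theta^2)\|\hat v\|_2^2.$$

Taking first $\hat v=0$ and then $\hat u=0$, and using $\theta\le1/10$, we obtain $\|G_u\|\le1.01$ and $\|G_v\|\le2.5\theta$.

Fix $L\in\Omega$. Let $E=L-L^*$, $M_u=EG_u$, and $M_v=EG_v$. Then

$$\|E\|\le2\theta,\qquad\|M_u\|\le2.02\theta,\qquad\|M_v\|\le5\theta^2\le0.05.$$

The feedback law $v=-Lx$ reads $(I+M_v)\hat v+M_u\hat u=-Ex^*$. Choosing $\hat u=0$ gives, from every $x_0$, a square-summable trajectory of cost at most $\|x_0\|_{P^*}^2$. As $I-L^\top L>0$, the inner regulator problem has a stabilizing solution with $0<P_L\le P^*$. Therefore $(1-\theta^2)I\le V_L\le I$.

**The ascent direction.** From now on, $(x,\hat u,\hat v)$ is the trajectory of $(K(L),L)$, so $\hat v=-Ex$. Telescoping with $P_L$ shows that any square-summable trajectory $(x',u',v')$ has cost

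$$\mathcal C(K(L),L)-2\langle v'+Lx',F_Lx'\rangle+\text{a bounded quadratic form in }(u'+K(L)x',\,v'+Lx').$$

Differentiate this expression and (10) with respect to $(\hat u,\hat v)$ at the current trajectory. This yields

$$\hat u=-M_u^\dagger F_Lx,\qquad W^*\hat v=(I+M_v^\dagger)F_Lx.$$

It follows that

$$\|\hat u\|_2\le2.13\theta\|\hat v\|_2,\qquad\|x-x^*\|_2\le5\theta\|\hat v\|_2,\qquad\|F_Lx-\hat v\|_2\le6.32\theta^2\|\hat v\|_2.\tag{11}$$

The last bound implies $\|V_L^{-1}F_Lx-\hat v\|_2\le7.4\theta^2\|\hat v\|_2$. Hence

$$\|(E+2\eta V_L^{-1}F_L)x\|_2\le(1-2\eta+7.4\theta^2)\|\hat v\|_2.$$

**Contraction.** Let $L'$ be the next projected iterate and $E'=L'-L^*$. The projection fixes $L^*$ and is nonexpansive in the norm $M\mapsto\|V_L^{1/2}Mx\|_2$. Thus

$$\|E'x\|_2\le(1-2\eta+8\theta^2)\|\hat v\|_2.$$

The projection also ensures $\|E'\|\le2\theta$, which lets us replace $x$ by $x^*$. Define $e(L)=\|(L-L^*)x^*\|_2$. By (11),

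$$e(L')\le(1-2\eta+18\theta^2)\|\hat v\|_2,\qquad\big|e(L)-\|\hat v\|_2\big|\le10\theta^2\|\hat v\|_2.$$

Consequently $e(L')\le(1-2\eta+32\theta^2)e(L)$.

By (10) and (11), $0.94\|\hat v\|_2^2\le\mathcal E(L)\le\|\hat v\|_2^2$. Therefore

$$0.77\,e(L)^2\le\mathcal E(L)\le1.24\,e(L)^2,$$

and the rate follows. The last assertion follows from $e(0)\le\theta\|x^*\|_2$ and $\mathcal C^*\ge(1-\theta^2)\|x^*\|_2^2$. ∎

### 5.3 Proof of Theorem 4.2

In the natural case, replace $\eta_t$ by $\omega\eta_t$ when working with models, as in Lemma 5.2. Throughout, $\epsilon$ is smaller than a suitable absolute constant.

A pair of profiles $(f',f)$ is *attainable in dimension $n$* if some sequence of admissible models of dimension $n$ satisfies

$$H_t\to I,\qquad Z_t(1)\to\operatorname{diag}(a_t'f_t',\,a_tf_t)\qquad(t\le T).$$

Primes mark quantities associated with $f'$. Attainability is symmetric in the two profiles, since the inputs can be exchanged. The model with no states attains $f'\equiv f\equiv1$.

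The key step changes one profile and leaves the other intact.

**Lemma 5.5 (Driving One Channel).** *Let $(f',f)$ be attainable in dimension $n$, and define*

$$\lambda_t=\prod_{\tau<t}(1-\nu_\tau'),\qquad w_0=0,\qquad w_{t+1}=(1-c_t)w_t+c_t\lambda_t.$$

*i) There is a profile $\tilde f$ such that $(f',\tilde f)$ is attainable in dimension $n+2$ and*

$$\Theta_j(\tilde f)-\Theta_j(f)=\epsilon\operatorname{Re}w_j+O(\epsilon^2)\qquad(j\le T).$$

*ii) There are an admissible model of dimension $n+2$ and a point $0<|z|<1$ such that $\xi=(|z|^{-2}-1)^{1/2}G(z)e_2$ satisfies*

$$\|\xi\|_{\Delta_t}^2=\tfrac32\epsilon\lambda_t+O(\epsilon^2)\qquad(t\le T).$$

*Proof.* Fix $j$, and let $\Pi_l=\prod_{t=l}^{j-1}(1-c_t)$. Then $w_j=\sum_{t<j}\lambda_t(\Pi_{t+1}-\Pi_t)$, and summation by parts gives

$$w_j=(1-\Pi_0)-\sum_{l=1}^{j-1}(\lambda_{l-1}-\lambda_l)(1-\Pi_l).\tag{12}$$

By Lemma 5.4, $|\Pi_l|\le1$ and $\lambda_t$ is nonincreasing in $[0,1]$. Hence $|w_j|\le4$.

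*Step 1: a scalar recursion.* Equip $\mathcal P$ with the supremum norm on $\mathbb H$. We construct $p_t,q_t\in\mathcal P$ such that $p_0=0$ and

$$\operatorname{Re}\big[\overline{(1+p_t)}(1+q_t)\big]=1+\lambda_t|h|^2\ \text{ on }i\mathbb R,\qquad p_{t+1}=p_t+\tfrac12c_t(q_t-p_t).\tag{13}$$

In the variable $y$ of (8), taking real parts maps $\mathcal P$ injectively into the space of real polynomials of degree at most three divided by $(1+y^2)^2$. Both spaces have real dimension four, so this map is bijective. The second space contains $\operatorname{Re}(\bar pq)$ for all $p,q\in\mathcal P$. There is thus a fixed real-bilinear map $\mathcal B:\mathcal P^2\to\mathcal P$ with $\operatorname{Re}\mathcal B(p,q)=\operatorname{Re}(\bar pq)$ on $i\mathbb R$.

By (8), the first equation of (13) is equivalent to

$$p_t+q_t+\mathcal B(p_t,q_t)=2\epsilon\lambda_tg.$$

If $\|p_t\|\le5\epsilon\|g\|$, this linear equation has a unique solution $q_t$, and for an absolute constant $C_1$,

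$$\|p_t+q_t-2\epsilon\lambda_tg\|\le C_1\epsilon^2.\tag{14}$$

We now show that these errors do not accumulate with $t$. We claim that

$$\|p_t-\epsilon w_tg\|\le C_1\epsilon^2(5-r_t).\tag{15}$$

This holds at $t=0$. If it holds at $t$, then $\|p_t\|\le5\epsilon\|g\|$, so (14) applies. Lemma 5.4 gives $|1-c_t|\le1-\nu_t/2$, $|c_t|\le\mu_t$, and $r_t\le1$. Therefore

$$
\begin{aligned}
\|p_{t+1}-\epsilon w_{t+1}g\|&\le C_1\epsilon^2\big[(1-\nu_t/2)(5-r_t)+r_t-r_{t+1}+2\nu_t\big]\\
&\le C_1\epsilon^2(5-r_{t+1}).
\end{aligned}
$$

This proves (15).

*Step 2: the local solution.* Let $\chi_t=\prod_{\tau<t}(1-c_\tau')$, so that $|\chi_t|^2=\lambda_t$. Set

$$\Psi_t=\begin{bmatrix}a_t'&a_t'\chi_th\\0&a_t(1+p_t)\end{bmatrix},\qquad
\mathcal Z_t=\begin{bmatrix}a_t'f_t'&-a_t'\overline{f_t'}\,\chi_th\\0&a_t\big[f_t(1+p_t)+r_t(q_t-p_t)\big]\end{bmatrix}.$$

Multiplying out, we find that everywhere on $\mathbb H$,

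$$\operatorname{Re}(\Psi_t^\dagger\mathcal Z_t)=\operatorname{diag}\Big(1,\ \operatorname{Re}\big[\overline{(1+p_t)}(1+q_t)\big]-\lambda_t|h|^2\Big).\tag{16}$$

By (13), this equals $I$ on $i\mathbb R$. Using $-\overline{f_t'}=f_t'-2r_t'$ and the second equation of (13), we also obtain $\Psi_{t+1}=(1-\eta_t)\Psi_t+\eta_t\mathcal Z_t$. So this is the local solution with data $H_t=I$ and $Y_t=\operatorname{diag}(a_t'f_t',a_tf_t)$.

Apply Lemma 5.3 ii) to each model in a sequence attaining $(f',f)$, choosing $\kappa$ small enough for each. By Lemma 5.3 i), we get admissible models of dimension $n+2$ along which $H_t\to I$ and

$$(\psi_t,Z_t)\Big(\frac1{1+\kappa s}\Big)\to(\Psi_t,\mathcal Z_t)(s)\qquad\text{for }s\in\{0,1+i\}.$$

*Step 3: evaluation.* At $s=0$, both matrices are diagonal because $h(0)=0$. Define

$$\tilde f_t=f_t+r_t\,\frac{q_t(0)-p_t(0)}{1+p_t(0)}.$$

Equations (9) at $s=0$ show that $\tilde f$ is a profile with $\tilde a_t=a_t(1+p_t(0))$. Thus $(f',\tilde f)$ is attainable in dimension $n+2$. Moreover,

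$$\tilde\phi_t=\phi_t\,\frac{1+p_{t+1}(0)}{1+p_t(0)}.$$

All four numbers $\tilde\phi_t$, $\phi_t$, $1+p_{t+1}(0)$, $1+p_t(0)$ have positive real part, so their principal arguments add without a multiple of $2\pi$. By (15) and $g(0)=i$,

$$\Theta_j(\tilde f)-\Theta_j(f)=\operatorname{Arg}(1+p_j(0))=\epsilon\operatorname{Re}w_j+O(\epsilon^2).$$

This proves i).

At $s=1+i$, we have $\operatorname{Re}g=1$ and $|h|^2=\epsilon/2$. By (14), the second diagonal entry of (16) is $1+\frac32\epsilon\lambda_t+O(\epsilon^2)$. Applying (6) to a model far enough along the sequence proves ii). ∎

Next we show that driving increases the phase until the driven channel has overtaken the other one.

**Lemma 5.6 (Phase Increase).** *In Lemma 5.5, let $1\le j\le T$, and suppose that $S_{j-1}(f')\le1/25$ and $S_j(f)>1/25$. Then $\Theta_j(\tilde f)\ge\Theta_j(f)+\epsilon/200$.*

*Proof.* Write $S=S_j(f)$, and use the notation of (12). Since $|\Pi_0|\le e^{-S/2}$,

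$$\operatorname{Re}(1-\Pi_0)\ge\tfrac13\min\{S,1\}.$$

Lemma 5.4 and the Cauchy-Schwarz inequality give

$$|1-\Pi_l|^2\le\Big(\sum_{t<j}|c_t|\Big)^2\le S\sum_{t<j}\mu_t\le S(1+2S).$$

We also have $1-|\Pi_l|^2\le S$. Hence

$$\operatorname{Re}(1-\Pi_l)=\tfrac12\big(|1-\Pi_l|^2+1-|\Pi_l|^2\big)\le S+S^2.$$

The left side is also at most $2$, so it is at most $2\min\{S,1\}$.

The weights in the sum in (12) are nonnegative and add up to $1-\lambda_{j-1}\le S_{j-1}(f')\le1/25$. Therefore

$$\operatorname{Re}w_j\ge\Big(\frac13-\frac2{25}\Big)\min\{S,1\}\ge\frac1{100}.$$

The claim follows from Lemma 5.5 i). ∎

**Alternating the channels.** Start from the model with no states, and perform stages $j=1,\dots,T$. Channel 1 is driven in odd stages and channel 2 in even stages. In stage $j$, apply Lemma 5.5 i) repeatedly until the driven channel satisfies $S_j\le1/25$.

Throughout stage $j$, the other channel satisfies $S_{j-1}\le1/25$. This is trivial for $j=1$, and otherwise it is the outcome of the preceding stage. By Lemma 5.6, each application raises $\Theta_j$ of the driven channel by at least $\epsilon/200$. As $\Theta_j<\pi j/2$, every stage ends.

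To count the applications, fix a channel and follow $\Theta_j$, where $j$ is the index of its current stage. This quantity starts at $0$ and ends below $\pi T/2$. Between two consecutive stages of the channel, its profile is unchanged and $j$ increases by two, so the quantity falls by less than $\pi$. There are at most $T/2$ such transitions. The total increase due to driving is therefore at most $\pi T$. The two channels together need at most $400\pi T/\epsilon$ applications.

After stage $T$, one channel has $S_T\le1/25$. Take its profile as $f'$, so that $\lambda_t\ge0.96$ for all $t\le T$. Lemma 5.5 ii) gives an admissible model of dimension $n\le800\pi T/\epsilon+2$ and a vector $\xi$ with

$$1.4\,\epsilon\le\|\xi\|_{\Delta_t}^2\le1.51\,\epsilon\qquad(t\le T).$$

**The game.** Choose $\epsilon=\epsilon_0\theta^4$, where $\epsilon_0\le1/225$ is a small absolute constant. Then $3\sqrt\epsilon\le\theta^2/5$, so Lemma 5.2 yields a $\theta$-regular game with $d=2n+4=O(T/\theta^4)$.

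The iterates of (4) do not depend on $\Sigma_0$. Take $\Sigma_0=(\iota\xi)(\iota\xi)^\top+\delta I$ with $\delta>0$ small. Lemma 5.2 then gives

$$1.39\,\omega\epsilon\le\mathcal E(L_t)\le1.52\,\omega\epsilon\quad(t\le T),\qquad\mathcal C^*\le2\theta^2.$$

Hence $\mathcal E(L_t)>0.9\,\mathcal E(L_0)$ and $\mathcal E(L_t)>\epsilon\ge\frac12\epsilon_0\theta^2\mathcal C^*$. A sufficiently small absolute $\gamma$ completes the proof. ∎

## 6 Concluding Remarks

The projection in nested-gradient methods is unnecessary for convergence, but the methods cannot converge uniformly without it. On games with an arbitrarily weak maximizer, it separates a dimension-free linear rate from a stall of $\Omega(d)$ outer iterations.

The results have limits. The hard game depends on the stepsize schedule, so the lower bound does not cover adaptive rules such as line search. Its time scales are widely separated, and we do not bound $\|P^*\|$. We also do not prove a matching upper bound for the projection-free methods. Finally, Theorem 4.1 counts outer iterations only and requires $\theta\le1/10$. It would be interesting to know whether the projected methods have a dimension-free rate for every fixed $\theta<1$.

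## A Supplementary Proofs

### A.1 Proof of Lemma 5.2

Identify $\mathbb C^n$ with $\mathbb R^{2n}$ and $\mathbb C^2$ with $\mathbb R^4$. This turns adjoints into transposes. It preserves stability, the iteration (5), and the $\ell_2$-gain of $E_0G$, which is at most $\theta^2/5$.

We use the strict Kalman–Yakubovich–Popov lemma (Rantzer, 1996, Theorem 2) in the following form. Let $\mathsf A,\mathsf C$ be real with $\rho(\mathsf A)<1$. Let $\mathsf q(x,v)$ be a real quadratic form whose Hermitian extension is positive at $(G(z)v,v)$ whenever $|z|=1$ and $v\ne0$. Then there is a real symmetric $X$ for which

$$\mathsf q(x,v)+x^\top Xx-(\mathsf Ax+\mathsf Cv)^\top X(\mathsf Ax+\mathsf Cv)\tag{17}$$

is positive definite. No controllability assumption is needed.

Apply this to

$$\mathsf q(x,v)=\tfrac12\theta^2\|v\|^2+2v^\top E_0x-\theta^{-2}\|E_0x\|^2.$$

The hypothesis holds because $\frac12-\frac25-\frac1{25}>0$. Write (17) as $\|Nx+Dv\|^2+x^\top\Lambda x$, with $D\in\mathbb R^{4\times4}$ and $\Lambda>0$. Comparing coefficients gives

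$$
\begin{gathered}
\mathsf C^\top X\mathsf C+D^\top D=\tfrac12\theta^2I,\qquad\mathsf C^\top X\mathsf A+D^\top N=E_0,\\
X-\mathsf A^\top X\mathsf A-N^\top N=\Lambda+\theta^{-2}E_0^\top E_0.
\end{gathered}
$$

The last equation implies $X>0$. Define

$$A_*=\begin{bmatrix}\mathsf A&0\\N&0\end{bmatrix},\qquad C=\begin{bmatrix}\mathsf C\\D\end{bmatrix},\qquad P^*=\begin{bmatrix}X&0\\0&I\end{bmatrix},\qquad L^*=-\begin{bmatrix}E_0&0\end{bmatrix},$$

and set

$$A=A_*+CL^*,\qquad B=0,\qquad K^*=0,\qquad Q=P^*-A_*^\top P^*A_*+L^{*\top}L^*.$$

Then

$$C^\top P^*C=\tfrac12\theta^2I,\qquad C^\top P^*A_*=-L^*,\qquad Q>\theta^{-2}L^{*\top}L^*,$$

and therefore

$$\|x\|_Q^2-\|v\|^2+\|Ax+Cv\|_{P^*}^2-\|x\|_{P^*}^2=-\omega\|v+L^*x\|^2.\tag{18}$$

This is (1) with state weight $Q$. Summing the corresponding identity for any other solution $P$ with $C^\top PC<I$ along the equilibrium trajectory gives $P^*\le P$. So $P^*$ is also the minimal such solution, as ZYB require.

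Suppose $L-L^*=[\,E_t\ \ 0\,]$ with $E_t$ stabilizing. Then $A-CL$ is block triangular with diagonal blocks $\mathsf A-\mathsf CE_t$ and $0$, so it is stable. Summing (18) gives $P^*-P_L=\omega\operatorname{diag}(\Delta_t,0)$. Substitution in (2) yields

$$W_L=\omega H_t,\qquad F_L=-\omega\begin{bmatrix}H_tE_t-\mathsf C^\top\Delta_t\mathsf A&0\end{bmatrix}.$$

Since $L_0-L^*=[\,E_0\ \ 0\,]$, claim i) follows by induction, with $\iota\xi=(\xi,0)$.

For ii), the state $\xi$ is reached from rest by the past inputs $v_{-k}=(|z|^{-2}-1)^{1/2}z^ke_2$, $k\ge1$. Their total energy is one. Since $\mathsf q(x,v)\le\frac32\theta^2\|v\|^2$, summing (17) along this trajectory gives $\|\xi\|_X^2\le\frac32\theta^2$.

Finally, change coordinates by $x\mapsto Q^{1/2}x$, and compose $\iota$ with this map. The update (4) commutes with this change. The state weight becomes $I$, and $Q>\theta^{-2}L^{*\top}L^*$ becomes $\|L^*\|<\theta$. ∎

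### A.2 Proof of Lemma 5.3

**Part i).** We first show that (9) forces each $\Psi_t$ to be invertible on $\mathbb H$. This is clear for $t=0$. If it holds at $t$, then $\Phi_t=\mathcal Z_t\Psi_t^{-1}$ is analytic on $\mathbb H$, and

$$\operatorname{Re}\Phi_t=(\Psi_t\Psi_t^\dagger)^{-1}>0$$

on the boundary. The Poisson formula gives $\operatorname{Re}\Phi_t>0$ throughout $\mathbb H$. Now

$$\Psi_{t+1}=J_t\big(J_t^{-1}-\eta_tH_t+\eta_t\Phi_t\big)\Psi_t.$$

The middle factor has positive definite Hermitian part, because $J_t^{-1}-\eta_tH_t>0$. So $\Psi_{t+1}$ is invertible.

Next, the real-linear map

$$\mathcal Z\longmapsto\big(\operatorname{Re}(\Psi_t^\dagger\mathcal Z)|_{i\mathbb R},\ \mathcal Z(\infty)\big)\tag{19}$$

is injective on $\mathcal M$. Indeed, if $\mathcal Z$ is in its kernel, then $\mathcal Z\Psi_t^{-1}$ is analytic with zero Hermitian part on the boundary. It is therefore constant, and it vanishes at $\infty$.

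This gives uniqueness by induction on $t$. As $\mathcal M$ is finite-dimensional, (19) remains uniformly bounded below under small changes of $\Psi_t$. The same induction gives continuity.

**Part ii).** For $0<\kappa<1$, append two states with transition and input matrices

$$I+\kappa\begin{bmatrix}i-1&0\\1&i-1\end{bmatrix},\qquad\kappa\,e_1e_2^\top.$$

These states are stable. Their transfer function is $(b(s),b(s)^2)^\top e_2^\top$, where $s=(1-z)/(\kappa z)$. Since $h\in\mathcal P$, we can extend $E_0$ so that

$$\psi_0^\kappa(z)=\psi_0(z)+h(s)\,e_1e_2^\top.$$

Splitting the states into old and new ones writes both $\psi_t^\kappa$ and $Z_t^\kappa$ as $\alpha(z)+\beta(s)$. Here $\alpha$ lies in the fixed finite-dimensional space of functions $M+M'G(z)$, and $\beta\in\mathcal M$ vanishes at $\infty$. If such pairs converge to $(\alpha,\beta)$, call $\alpha$ the *outer limit* and $\alpha(1)+\beta$ the *inner limit*.

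We use the following observation. Let $\kappa\to0$ and $z_\kappa\in\mathbb D$, with corresponding points $s_\kappa$. Since $|1+\kappa s_\kappa|\ge1$, along a subsequence either $s_\kappa\to\infty$, or $z_\kappa\to1$ and $s_\kappa$ converges in $\mathbb H$. Thus every limit point of the values at $z_\kappa$ is a value of the outer limit on $\mathbb D$ or of the inner limit on $\mathbb H$.

We prove by induction that the pairs for $\psi_t^\kappa$ and $Z_t^\kappa$ converge, that their outer limits are $\psi_t$ and $Z_t$, and that their inner limits satisfy (9). The assertion for $\psi_0^\kappa$ holds because $\psi_0(1)=I$.

Suppose it holds for $\psi_t^\kappa$ and for all earlier indices. The outer limit $\psi_t$ is invertible by admissibility, and the inner limit $\Psi_t$ is invertible by part i). By the observation, $\psi_t^\kappa$ is invertible on $\mathbb D$ for small $\kappa$. Hence $E_t^\kappa$ is stabilizing and $Z_t^\kappa$ is defined.

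Write $Z_t^\kappa=\alpha^\kappa(z)+\beta^\kappa(s)$, and let $m_\kappa=1+\|\alpha^\kappa\|+\|\beta^\kappa\|$. Any sequence $\kappa\to0$ has a subsequence along which

$$(\alpha^\kappa,\beta^\kappa,1)/m_\kappa\to(\alpha,\beta,\tau)\ne0.$$

On the unit circle, (6) reads $\operatorname{Re}((\psi_t^\kappa)^\dagger Z_t^\kappa)=I$. Divide by $m_\kappa$ and pass to the limit, first at fixed $z\ne1$ and then at $z=e^{-i\kappa y}$ with $y\in\mathbb R$ fixed. We obtain

$$\operatorname{Re}(\psi_t^\dagger\alpha)=\tau I\ \text{ on }|z|=1,\qquad\operatorname{Re}\big(\Psi_t^\dagger(\alpha(1)+\beta)\big)=\tau I\ \text{ on }i\mathbb R.$$

Also, $\alpha(0)$ is Hermitian because $\alpha^\kappa(0)=H_t^\kappa$. The analytic function $(\alpha-\tau Z_t)\psi_t^{-1}$ thus has zero Hermitian part on the circle and a Hermitian value at $0$. It must vanish, so $\alpha=\tau Z_t$.

If $\tau=0$, then $\alpha=0$, and injectivity of (19) gives $\beta=0$, a contradiction. So $\tau>0$, and $\mathcal Z_t=Z_t(1)+\beta/\tau$ satisfies the second line of (9). By injectivity, it does not depend on the subsequence. This proves the assertion for $Z_t^\kappa$, and in particular $H_t^\kappa\to H_t$. Equation (7) then gives the assertion for $\psi_{t+1}^\kappa$, which completes the induction.

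The limits stated in the lemma are values of the inner limits. It remains to check admissibility. We have shown that $E_t^\kappa$ is stabilizing and $H_t^\kappa<2I$ for small $\kappa$. Next, $\psi_0^\kappa(1)=I$ because $h(0)=0$. Finally, (8) and the maximum principle give $|h|<3\sqrt\epsilon$ on $\mathbb H$. The observation then yields $\|\psi_0^\kappa-I\|<3\sqrt\epsilon$ on $\mathbb D$ for small $\kappa$. ∎
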